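# Frontier Superposition by Clipping: A Short Proof of Corrected Cascade Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Fu (2026) state that gradient flow with per-layer supervision drives a transformer to the equal-weight superposition of the reachable vertices of a random graph. **Their cascade convergence theorem is false as printed, so we do not prove it at full strength.** Selectivity stays below one at the target, and an open set of symmetric initialisations never reaches the target.

We prove a corrected theorem by elementary means. The main observation is that on the *Möbius attractor* the MLP clips all coordinates at one threshold. Selectivity, cascade order and error contraction then follow from one estimate. We prove convergence from uniform attention for decoupled layerwise training, and from a small explicit neighbourhood of the target for the fully backpropagated loss.

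## 1 Introduction

Zhu et al. (2025a) gave transformer weights that run breadth-first search by storing all reached vertices in one vector. Gu and Fu (2026) ask whether training finds such weights. Their main theorem, *$D$-step cascade convergence*, claims that under population gradient flow (I) attention becomes fully selective, (II) the critical attention scales increase with depth, and (III) the states converge to the ideal superpositions, with errors contracting across layers. Their appendix adds (IV), exponential decay of the Möbius scalar $A$.

**Architecture: the attractor is a clip.** At $A=0$, the residual MLP computes $x\mapsto\min(x,\theta)$. If the reachable coordinates exceed $\theta$ and the others are small, the output is nearly ideal. Uneven attention and repeated visits to a vertex are erased, so no tree approximation is needed.

**Supervision: what converges.** Proposition 3 refutes the printed statement. In its place we prove the following, with the limit in (I) corrected.

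| Result | Dynamics | Trained weights | Start | Conclusions |
|---|---|---|---|---|
| Theorem 4(a) | decoupled | all five scalars per layer | allows uniform attention and zero MLP output | (I)–(IV) |
| Theorem 4(b) | full loss | attention scale, MLP output | explicit, near the target | (I)–(III), $A\to0$ |
| Proposition 5 | full loss | all weights | small loss | states converge on trajectories defined for all time |

Theorem 4(a) replaces the original five-stage argument with one clipping lemma and two scalar estimates. The other two results treat gradients that pass between layers, which that argument omits. No lemma of Gu and Fu is used.

## 2 Related work

**Continuous-thought reasoning.** The model, the scalar $A$ and the form of the conclusions are due to Gu and Fu (2026). We know of no other proof or correction of their theorem. The idea of equalising a superposition with an MLP already appears in the construction of Zhu et al. (2025a).

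**Training dynamics of attention.** Zhu et al. (2025b) train a linear attention layer on ideal inputs and show that its logit diverges under a breadth-first loss. Ma and Sojoudi (2026) analyse gradient flow for depth-first search with discrete traces.

**Gradient inequalities.** Our trajectory bounds follow the classical method of Łojasiewicz (1963) and Polyak (1963). Proposition 5 adapts a threshold theorem of Kranz et al. (2025). It is the only result here that needs a deep external theorem, and nothing else depends on it.

## 3 Problem Setting

**Notation.** Put $q=np$ and $K_c=q^c$. Throughout, $q\ge10\log n$, $K_D\le n^{1-\varepsilon}$, and $n$ is large in terms of $\varepsilon$. Gu and Fu assume both logarithmic and constant degree, which conflict as $n\to\infty$. We keep the former, as in their theorem statement. The symbol $\gtrsim$ hides an absolute constant.

**Graph and reachability task.** Take a loopless directed $G(n,p)$ with root $r$ and edge set $E=\{s_i\to t_i\}$. Let $V_c$ be the set of vertices within distance $c$ of $r$, and $k_c=|V_c|$. Let $M_c$ count the edges with source in $V_c$. Those whose target lies outside $V_c$ form the frontier $F_c$. An instance is *regular* if:

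- **(G1)** $K_c/2\le k_c\le2K_c$ for $c\le D$, and $M_c\le2K_{c+1}$ for $c<D$;
- **(G2)** every in-degree lies in $[q/2,2q]$;
- **(G3)** no edge goes from $V_{D-1}$ to $r$.

Regularity has probability $1-o(1)$ (Lemma 6). All population losses are conditioned on it.

**Cascade architecture.** As in the original proof, the embeddings $u_v\in\mathbb R^d$ are orthonormal and the weights are reduced to scalars. We write vectors in the coordinates $u_v$. Starting from $z_0=u_r$, layer $c=0,\dots,D-1$ computes

$$
\pi_i=\operatorname{softmax}_i\big(\beta_cz_c(s_i)\big),\qquad m(v)=\sum_{i:t_i=v}\pi_i,\qquad \beta_c=\gamma_c/\sqrt d,
$$

$$
x=z_c+\alpha_cm,\qquad y=x+\eta_c(a_cx+b_c)_+,\qquad z_{c+1}=y/\|y\|.
$$

The ideal state is $z_c^*=\mathbf 1_{V_c}/\sqrt{k_c}$, and the error is $\Delta_c=\|z_c-z_c^*\|$.

**Order parameters.** The selectivity is $S_c=\sum_{i\in F_c}\pi_i$. The *source selectivity* is $P_c=\sum_{s_i\in V_c}\pi_i$. Set

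$$
A_c=1+\eta_ca_c,\qquad \theta_c=-\frac{b_c}{a_c},\qquad g_c=\frac{\beta_c}{\sqrt{2K_c}},\qquad \delta_c=2|E|e^{-\beta_c/\sqrt{k_c}}.
$$

For $\gamma_c\ge0$, (G1) gives $g_c\le\beta_c/\sqrt{k_c}\le2g_c$.

**Supervision.** The full loss is

$$
L=\mathbb E\sum_{c=1}^D\big(1-\cos(z_c,z_c^*)\big)=\tfrac12\,\mathbb E\sum_{c=1}^D\Delta_c^2 .
$$

Our $D$ counts supervised layers and corresponds to their $D-1$. Let $\ell_c$ be the expected loss of layer $c$ when its input is $z_c^*$. The *decoupled flow* is

$$
\frac{d}{dt}(\alpha_c,a_c,b_c,\eta_c)=-\nabla\ell_c\big|_{\gamma_c=\infty},\qquad
\dot\gamma_c=-\partial_{\gamma_c}\ell_c\big|_{\eta_c=-1/a_c}.\tag{1}
$$

At a ReLU kink, any value between the one-sided derivatives is allowed. The first equation trains on ideal inputs with saturated attention, as Gu and Fu do in their Stage 4. The second is our formalisation of their claim that attention decouples from the MLP flow. System (1) is not the gradient flow of $L$.

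## 4 The Möbius Attractor: how clipping removes errors

For $a_c>0$, the residual MLP is

$$
y=\min(x,\theta_c)+A_c(x-\theta_c)_+.\tag{2}
$$

Thus $A_c=0$ means clipping at $\theta_c$. The threshold separates reachable from unreachable vertices when attention is sharp and the layer lies in the box

$$
\mathcal B:\qquad a_c>1,\qquad \tfrac18<\theta_c\sqrt{K_c}<\tfrac12,\qquad 50<\frac{\alpha_c}{q\sqrt{K_c}}<100.
$$

Let $\bar x$ be the mean of $x$ on $V_{c+1}$, and let $x_{\rm out}$ be the part of $x$ outside $V_{c+1}$. Put

$$
\sigma^2=\sum_{v\in V_{c+1}}(x_v-\bar x)^2,\qquad \mu=\theta_c+A_c(\bar x-\theta_c),\qquad f(T)=1-(1+T)^{-1/2}.
$$

By concavity, $\min(T,1)/4\le f(T)\le T/2$.

**Lemma 1 (Clipping).** *Take a regular instance and a layer in $\mathcal B$ with $\gamma_c\ge0$. Suppose $\beta_c\Delta_c\le1/10$ and $\Delta_c+\alpha_c\delta_c\le K_c^{-1/2}/10$. Then $1-P_c\le\delta_c$ and $\sigma\ge K_c^{-1/2}$. Also $x>\theta_c$ on $V_{c+1}$, $x<\theta_c$ elsewhere, and*

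$$
\Delta_{c+1}\le\lambda\big(\Delta_c+\alpha_c\delta_c+(1+\alpha_c)|A_c|\big),\qquad \lambda=23/\sqrt q<\tfrac14.\tag{3}
$$

*If $\mu>0$, then*

$$
1-\cos(z_{c+1},z_{c+1}^*)=f(T),\qquad T=\frac{A_c^2\sigma^2+\|x_{\rm out}\|^2}{k_{c+1}\mu^2}.\tag{4}
$$

*The conclusions also hold for $z_c=z_c^*$ and $\gamma_c=\infty$.*

Let $\beta=\max_c\beta_c$ and $\Phi=\max_c\max(|A_c|,e^{-g_c})$. The *target set* $\mathcal T$ consists of the parameters with every layer in $\mathcal B$, every $g_c>1$, and $\beta\Phi<n^{-6}$.

**Corollary 2.** *On $\mathcal T$, Lemma 1 applies at every layer of every regular instance, with $\delta_c\le n^2\Phi$ and $\Delta_c\le n^3\Phi$.*

Both proofs are in Appendix A.

## 5 Cascade Supervision: what fails and what converges

### 5.1 Two corrections are necessary

**Proposition 3 (Counterexamples).**

*(i) Let $c\ge1$. On a regular instance with $z_c=z_c^*$, every $\gamma_c$ gives $S_c\le|F_c|/M_c\le1-1/(5q)$. Moreover, with positive probability in $G(n,p)$, all parameter values give $S_c\le1-1/n$.*

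*(ii) Run the gradient flow of $L$ on all scalars. Suppose that initially $b_0<0$, and either $a_0=0$, or $D=1$ and $a_0<0<\alpha_0$. Then $A_0$ stays constant, and $z_1\to z_1^*$ holds with probability only $o(1)$.*

Part (i) contradicts both the limit and the rate in the printed claim (I). Attention reads only the source of an edge, and the original estimate really bounds $P_c$.

Part (ii) contradicts (III) and (IV), which are claimed for every start near the symmetric manifold. An appendix of Gu and Fu adds an active-ReLU hypothesis and says that it excludes only a null set. The bad set for $D=1$ is open in the scalar parameters and includes $\gamma_0=0$.

### 5.2 The corrected theorem

**Theorem 4 (Cascade convergence).** *Consider either of the following trajectories.*

**(a)** *The decoupled flow (1), started with*

$$
\gamma_c\ge0,\quad 0\le A_c\le1,\quad a_c\ge n^3,\quad \tfrac15\le\theta_c\sqrt{K_c}\le\tfrac13,\quad 60\le\frac{\alpha_c}{q\sqrt{K_c}}\le90.
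$$

**(b)** *The gradient flow of $L$ in $(\gamma_c,\eta_c)_{c<D}$, with the other scalars fixed in $\mathcal B$, started with $|A_c|\le n^{-22}$ and $22\log n\le g_c\le n$.*

*The trajectory eventually stays in $\mathcal T$, and $\beta\Phi\to0$. From then on the network, run on its own states, satisfies the following on every regular instance.*

**(I) Selectivity.** *We have $1-P_c\le2|E|e^{-\gamma_c/\sqrt{dk_c}}\to0$ and $S_c\to|F_c|/M_c$. The latter limit tends to $1$ in probability as $n\to\infty$.*

**(II) Strict cascade order.** *For $\delta\in(0,1)$, the scales $\gamma_c^*=\sqrt{dk_c}\log(2|E|/\delta)$, at which the bound in (I) equals $\delta$, increase strictly with $c$. Each is exceeded in finite time.*

**(III) Superposition quality.** *We have $z_c\to z_c^*$, and the contraction (3) holds with factor $23/\sqrt{np}$.*

**(IV) Möbius locking.** *We have $A_c\to0$. In case (a), $A_c=O(\sqrt n\,e^{-2t})$.*

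**Why the flows converge.** In (a), formula (4) gives a Polyak–Łojasiewicz inequality in $A_c$, and sharper attention always improves a clipped layer (Appendix B). In (b), shrinking all $A_c$ and $e^{-g_c}$ at the same relative rate shrinks every error term together (Appendix C).

**Proposition 5 (All weights).** *Train all the scalars, or all entries of the unreduced attention and MLP matrices and biases. There is $L_*>0$ such that $\{L<L_*\}$ is open and nonempty, and every Clarke gradient trajectory that starts there and exists for all time has $z_c\to z_c^*$ on every regular instance.*

## 6 Conclusion and Discussion

**Contributions.** The printed theorem needs a different selectivity limit and a restriction on initialisation. Identity (2) supplies the geometry of the corrected theorem, and formula (4) supplies its convergence rates.

**Limitations and Outlook.** We do not prove that the gradient flow of $L$ converges from uniform attention. The original argument for that step asserts a positive lower bound on $-\partial_{\gamma_0}L$ that is uniform in $\gamma_0$, which is impossible for a bounded loss. Our result from uniform attention uses (1) and a large initial $a_c$. Our results for $L$ are local. We do not treat nearly orthogonal embeddings, or the separate claims about diagonalisation and end-to-end supervision.

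## References

- J. Bolte, A. Daniilidis, A. Lewis, M. Shiota (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- H. Gu, J. Fu (2026). Emergence of frontier superposition: Möbius attractor and cascade supervision. arXiv:2605.18820.
- J. Kranz, D. Gallon, S. Dereich, A. Jentzen (2025). SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
- S. Łojasiewicz (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les équations aux dérivées partielles*, CNRS.
- X. Ma, S. Sojoudi (2026). Transformers provably learn graph search: training dynamics and the exponential power of depth. arXiv:2611.13594.
- B. T. Polyak (1963). Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* 3.
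- A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian (2025a). Reasoning by superposition: a theoretical perspective on chain of continuous thought. arXiv:2505.12514.
- H. Zhu, S. Hao, Z. Hu, J. Jiao, S. Russell, Y. Tian (2025b). Emergence of superposition: unveiling the training dynamics of chain of continuous thought. arXiv:2509.23365.

## Appendix A. Core lemmas

We drop the index $c$ from $\alpha,a,b,\eta,A,\theta$ when the layer is fixed.

**Proof of Lemma 1.** At input $z_c^*$, an edge has weight $1/Z$ if its source is in $V_c$, and $e^{-\beta_c/\sqrt{k_c}}/Z$ otherwise. Here $1\le Z\le\min(|E|,M_c+\delta_c)$. Replacing $z_c^*$ by $z_c$ changes each weight by a factor of at most $e^{2\beta_c\Delta_c}<5/4$. Hence $1-P_c\le\delta_c\le1$, and each edge with source in $V_c$ has weight at least $1/(4K_{c+1})$. Consequently,

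$$
\sqrt{K_c}\,x_v\ \begin{cases}\ge0.6,&v\in V_c,\\ \ge12,&v\in V_{c+1}\setminus V_c,\\ \le0.1,&v\notin V_{c+1}.\end{cases}
$$

So $\theta$ separates $V_{c+1}$ from its complement. By (G3), $\sqrt{K_c}\,x_r\le2$. Comparing $r$ with a vertex of $V_{c+1}\setminus V_c$ gives $\sigma\ge K_c^{-1/2}$.

By (2), the vector $y-\theta\mathbf 1_{V_{c+1}}$ has norm at most $|A|\|x\|+\|x_{\rm out}\|$. We have $\|x\|\le1+\alpha$ and $\|x_{\rm out}\|\le\Delta_c+\alpha\delta_c$. Normalising both $y$ and $\theta\mathbf 1_{V_{c+1}}$ multiplies their distance by at most $2/(\theta\sqrt{k_{c+1}})\le\lambda$. This proves (3). Formula (4) follows from the orthogonal decomposition

$$
y=\mu\mathbf 1_{V_{c+1}}+A(x-\bar x)\mathbf 1_{V_{c+1}}+x_{\rm out}.\qquad\square
$$

**Proof of Corollary 2.** We have $2|E|\le n^2$ and $1+\alpha_c\le n$, so $\delta_c\le n^2\Phi$. Start from $\Delta_0=0$. If $\Delta_c\le n^3\Phi$, then Lemma 1 applies and gives $\Delta_{c+1}\le(2n^3+n)\Phi/4\le n^3\Phi$. $\square$

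**Lemma 6 (Random graphs).** *An instance is regular with probability $1-o(1)$, and $\min_{c<D}|F_c|/M_c\to1$ in probability.*

*Proof.* Let $N_c$ count the vertices at distance exactly $c$. Expose out-edges in order of distance. Given the past, $N_{c+1}$ has law $\mathrm{Bin}(n-k_c,1-(1-p)^{N_c})$. The number of edges with source at distance $c$ has law $\mathrm{Bin}(N_c(n-1),p)$.

While $K_c/2\le N_c\le k_c\le2K_c$, Chebyshev's inequality shows that both counts equal

$$
qN_c\big(1+O(K_{c+1}^{-1/4}+K_{c+1}/n)\big),
$$

except with probability $O(K_{c+1}^{-1/2})$. The relative errors and failure probabilities form geometric series with sum $o(1)$. By induction, $N_c$, $k_c$ and $M_{c-1}$ all equal $(1+o(1))K_c$, uniformly for $1\le c\le D$. This gives (G1). It also gives the limit, since $|F_c|\ge N_{c+1}$.

By Chernoff's bound, (G2) fails with probability at most $2ne^{-q/9}=o(1)$. Edges into $r$ are independent of the sets $V_c$. Given these sets, (G3) fails with probability at most $pk_{D-1}$, which is $O(n^{-\varepsilon})$ when $k_{D-1}\le2K_{D-1}$. $\square$

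## Appendix B. Proof of Theorem 4(a): the decoupled flow

**Strategy.** We show separately that $A_c$ decays exponentially and $g_c$ grows logarithmically.

**Step 1: the MLP becomes a clip.** Let $\ell=\ell_c|_{\gamma_c=\infty}$, so that $x_{\rm out}=0$. Work in $\mathcal B$ with $0<A\le1$. Then

$$
\theta\le\mu\le\bar x=\frac{\sqrt{k_c}+\alpha}{k_{c+1}}\le201K_c^{-1/2}.
$$

Formula (4) therefore gives, at fixed $\alpha$ and $\theta$,

$$
T\gtrsim A^2/n,\qquad \partial_AT=\frac{2\theta T}{A\mu}\gtrsim T/A.
$$

Since $y$ is nonnegative and supported on $V_{c+1}$, we have $1+T\le k_{c+1}\le n$. Thus $f'(T)\ge n^{-3/2}/2$. Taking expectations,

$$
\ell\gtrsim A^2/n,\qquad \partial_A\ell\gtrsim n^{-3/2}\ell/A\gtrsim n^{-2}\sqrt\ell.
$$

While $a\ge n^3/2$, it follows that $\|\nabla\ell\|\ge\partial_\eta\ell=a\,\partial_A\ell\ge2\sqrt\ell$. Hence

$$
-\frac d{dt}\sqrt\ell=\frac{\|\nabla\ell\|^2}{2\sqrt\ell}\ge\|\nabla\ell\|\ge2\sqrt\ell.
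$$

So the path has length at most $\sqrt{\ell(0)}\le1$, and $\sqrt\ell\le e^{-2t}$.

Along such a path, $\alpha$ and $a$ move by at most $1$, and $\theta$ moves by $O(n^{-3})$. It therefore stays in $\mathcal B$ with $a>n^3/2$. Points with $A=0$ are stationary. At $A=1$ we have $\eta=0$ and $\dot A=-a^2\partial_A\ell<0$. So $A$ stays in $[0,1]$, the estimates hold for all time, and $A=O(\sqrt n\,e^{-2t})$.

**Step 2: sharper attention improves a clip.** Take $A=0$ and input $z_c^*$. Write

$$
w=e^{\beta_c/\sqrt{k_c}}\ge1,\qquad M'=|E|-M_c,\qquad \rho=\theta/\alpha,\qquad \tau=\rho(wM_c+M').
$$

In $\mathcal B$ we have $1/800<\rho K_{c+1}<1/100$. Let $j_v$ and $j'_v$ count the edges into $v$ from $V_c$ and from its complement. The rescaled output $h=(\tau/\theta)y$ equals $\tau$ on $V_c$ and $\min(\tau,wj_v+j'_v)$ elsewhere.

By (G2), $\tau\ge\rho nq/2>2q$. So outside $V_{c+1}$ we have $h_v=j'_v$, independently of $w$, and

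$$
Q:=\sum_{v\notin V_{c+1}}h_v^2\ge nq^2/5.
$$

On $V_{c+1}$, write $h_v=wh'_v+h^0_v$. The pair $(h'_v,h^0_v)$ is $(\rho M_c,\rho M')$ at clipped coordinates and $(j_v,j'_v)$ at the others. With all sums over $V_{c+1}$, the cosine is $\sum h/(\sqrt{k_{c+1}}\|h\|)$. Therefore

$$
\begin{aligned}
\sqrt{k_{c+1}}\,\|h\|^3\,\partial_w\cos
&=\|h\|^2\sum h'-\Big(\sum h\Big)\sum hh'\\
&=\Big(Q+\sum hh^0\Big)\sum h'-\Big(\sum h^0\Big)\sum hh'\\
&\ge\Big(Q-\sum h^0(\tau-h)\Big)\sum h',
\end{aligned}
$$

where the last line uses $h\le\tau$.

Only unclipped coordinates contribute to $\sum h^0(\tau-h)$. If there is one, then $w\le\tau$. In that case $\tau\le\tau/50+2\rho nq$, so $\tau\le4\rho nq$ and

$$
\sum h^0(\tau-h)\le2K_{c+1}\cdot2q\cdot4\rho nq\le0.16\,nq^2\le\tfrac45Q.
$$

This applies to both one-sided derivatives at a kink. Thus $\dot\gamma_c$ has a positive lower bound on each bounded interval of $\gamma_c\ge0$, uniformly over $\mathcal B$. Hence $\gamma_c\to\infty$.

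Once $w>4\rho nq$, all of $V_{c+1}$ is clipped and $T=Q/(k_{c+1}\tau^2)$. Then $-\partial_{\gamma_c}f(T)$ is comparable to $w^{-2}$, with constants independent of time. Since $e^{g_c}\le w\le e^{2g_c}$, some $C=C(n,d)$ satisfies

$$
C^{-1}e^{-4g_c}\le\dot g_c\le Ce^{-2g_c}.
$$

Integrating gives $\frac14\log t-O(1)\le g_c\le\frac12\log t+O(1)$.

**Putting it together.** As $t\to\infty$, we have $\Phi=O(t^{-1/4})$ and $\beta=O(\log t)$. So the trajectory eventually stays in $\mathcal T$, and $\beta\Phi\to0$.

These last two facts alone imply (I)–(III) and $A_c\to0$. Corollary 2 gives the bound on $P_c$, the contraction (3), and $\beta\Delta_c\to0$. Each edge with source in $V_c$ has weight within a factor $e^{2\beta\Delta_c}\to1$ of $1/Z$, and $Z\to M_c$. Hence $S_c\to|F_c|/M_c$. Finally, (II) follows from $k_{c+1}>k_c$ and $\gamma_c\to\infty$. $\square$

## Appendix C. Proof of Theorem 4(b): the full loss

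**Setup.** On $\mathcal T$ no ReLU is at a kink, so $L$ is smooth. Corollary 2 gives $|\mu-\theta|\le n\Phi\le\theta/2$ and $T\le1/10$. By induction, $z_c\ge0$ outside $V_c$. Define the vector field

$$
X=\sum_c\Big(\sqrt{2dK_c}\,\partial_{\gamma_c}-\frac{A_c}{a_c}\,\partial_{\eta_c}\Big).
$$

It satisfies $Xg_c=1$, $XA_c=-A_c$ and $\|X\|\le\sqrt{dn}$.

**Step 1: the loss controls $\Phi$.** Each $v\notin V_{c+1}$ has an in-edge of weight at least $\frac45e^{-2g_c}/|E|$. Since $\alpha>50q$ and $|E|\le2nq$, this gives $x_v\ge e^{-2g_c}/n$. Also $\sigma^2\ge1/n$ and $k_{c+1}\mu^2\le2q$. Formula (4) and Corollary 2 yield

$$
n^{-4}\Phi^4\le L\le n^7\Phi^2.\tag{5}
$$

**Step 2: $XL\le-L$ on $\mathcal T$.** Fix an instance and put $\omega=4n^4\beta\Phi<4n^{-2}$. We prove by induction that

$$
\|Xz_c\|\le n^4\Phi,\qquad Xz_c(v)\le-(1-c\omega)z_c(v)\quad(v\notin V_c).\tag{6}
$$

Both claims are trivial at $c=0$. Assume them at $c$, and let $\kappa=\sqrt{2K_c/k_c}\in[1,2]$.

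The derivative of the $i$th logit is $\sqrt{2K_c}\,z_c(s_i)+\beta_cXz_c(s_i)$. As $\sqrt{2K_c}\le\beta$, this lies within $\beta(n^3+n^4)\Phi$ of $\kappa\mathbf 1[s_i\in V_c]$. Subtracting the $\pi$-average gives

$$
\big|X\log\pi_i+\kappa\mathbf 1[s_i\notin V_c]\big|\le2\delta_c+2\beta(n^3+n^4)\Phi\le\tfrac34\omega.
$$

Hence $\|Xm\|\le2\delta_c+\frac34\omega\le\omega$. Every edge ending outside $V_{c+1}$ starts outside $V_c$. Therefore

$$
\|Xx\|\le2n\omega\le\min(1,\sigma/10),\qquad Xx_v\le-\big(1-c\omega-\tfrac34\omega\big)x_v\quad(v\notin V_{c+1}).\tag{7}
$$

On $V_{c+1}$, the vector $Xy=-A(x-\theta)+AXx$ has norm at most $(n+1)\Phi$. Outside $V_{c+1}$, its norm is at most $n^4\Phi+3\alpha\delta_c$. Thus $\|Xy\|\le2n^4\Phi$. Since $\|y\|\ge\mu\sqrt{k_{c+1}}\ge1/\lambda>4$,

$$
\max\big(\|Xz_{c+1}\|,\ |X\log\|y\||,\ |X\log\mu|\big)\le n^4\Phi/2\le\omega/4.\tag{8}
$$

Together, (7) and (8) prove (6) at $c+1$.

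Now $|X\sigma|\le\|Xx\|$ and $D\omega\le1/10$. By (7), both terms in the numerator of (4) decrease along $X$ at relative rate at least $1.8$. By (8), $|X\log\mu^2|\le0.2$. Hence $XT\le-1.6T$, and

$$
Xf(T)\le-0.8(1+T)^{-3/2}T\le-T/2\le-f(T).
$$

Summing over layers and averaging gives $XL\le-L$.

**Putting it together.** On $\mathcal T$ we have $\|\nabla L\|\ge L/\sqrt{dn}$. The flow starts in $\mathcal T$ with $\beta\le n^2$, and its initial loss satisfies $L_0\le n^{-37}$ by (5). While it remains there, $\dot L=-\|\nabla L\|^2$ gives

$$
L(t)\le\frac{dn}{t},\qquad \int_0^t\|\nabla L\|=\int_0^t\frac{-\dot L}{\|\nabla L\|}\le\sqrt{dn}\,\log\frac{L_0}{L(t)}.
$$

The second bound limits the movement of each $\gamma_c$. Using (5) and $u^{1/4}\log(1/u)\le2$ on $(0,1]$, we get

$$
\beta\Phi\le nL^{1/4}\Big(n^2+\sqrt n\log\frac{L_0}L\Big)\le2n^3L_0^{1/4}<n^{-6}.\tag{9}
$$

Also $e^{-g_c}\le nL_0^{1/4}<1/e$. So the flow neither reaches the boundary of $\mathcal T$ nor escapes in finite time. Hence $L\to0$, and the first inequality in (9) gives $\beta\Phi\to0$. The last paragraph of Appendix B finishes the proof. $\square$

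## Appendix D. Proofs of Propositions 3 and 5

**Proof of Proposition 3(i).** At $z_c^*$, the $M_c$ edges with source in $V_c$ have equal weight. At least $k_c-1$ of them end in $V_c$, and $(k_c-1)/M_c\ge1/(5q)$ by (G1).

With positive probability, every vertex of $V_c$ has an edge into $V_c$. Edges with a common source always have equal weight. On this event, at least a $1/n$ share of each source's attention therefore misses $F_c$. $\square$

**Proof of Proposition 3(ii).** If $a_0=0$ and $b_0<0$, the first ReLU is strictly inactive on every input, so $a_0,b_0,\eta_0$ never move. If $a_0,b_0<0$, the same holds while $\alpha_0\ge0$. For $D=1$ this condition persists, because at $\alpha_0=0$,

$$
\partial_{\alpha_0}\cos(z_1,z_1^*)=k_1^{-1/2}\sum_{v\in V_1\setminus\{r\}}m(v)>0.
$$

In both cases, $z_1$ is always the normalisation of $x=u_r+\alpha_0m$.

Suppose $z_1\to z_1^*$ on a regular instance, and take $v\notin V_1$. Edges whose source is not $r$ have equal weight, so (G2) gives $m(r)\le4m(v)$. Then $|x_r-1|\le4|x_v|=o(|x_r|)$, and so $x_r\to1$. Consequently,

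$$
1+\alpha_0=\sum_v x_v\longrightarrow k_1.
$$

The trajectory does not depend on the instance, so this can hold for only one value of $k_1$. Each value of $k_1-1\sim\mathrm{Bin}(n-1,p)$ has probability $O(q^{-1/2})$. $\square$

**Proof of Proposition 5.** The loss is locally Lipschitz on its domain, the open set where no normalisation divides by zero. Its extension by zero is lower semicontinuous and definable in the real exponential field, which is o-minimal (Wilkie, 1996). We use two published facts about such functions.

- There are finitely many *asymptotic critical values*. These are the limits of $L(\xi_j)$ along sequences with Clarke subgradients $\zeta_j\in\partial L(\xi_j)$ satisfying $(1+\|\xi_j\|)\|\zeta_j\|\to0$ (Bolte et al., 2007, Corollary 9).
- Where $L$ is locally Lipschitz, solutions of $\dot\xi\in-\partial L(\xi)$ satisfy $\dot L=-\|\dot\xi\|^2$ almost everywhere (Davis et al., 2020, Section 5).

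Choose $L_*>0$ below every positive asymptotic critical value. Corollary 2 shows that $\inf L=0$ on the domain, so the open subset $\{L<L_*\}$ of the domain is nonempty.

A trajectory that starts there and exists for all time has $\int\|\dot\xi\|^2<\infty$. By Cauchy–Schwarz, $\|\xi(t)\|=O(1+\sqrt t)$. Since $\int dt/(1+t)$ diverges, $\liminf(1+\|\xi\|)\|\dot\xi\|=0$. The limit of $L$ is thus an asymptotic critical value below $L_*$, so it is zero. Every regular instance has positive probability, so every $\Delta_c\to0$. $\square$
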